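\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}

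\begin{document}
\title[Positive Realizations of Measure-Valued CARMA Processes]{Positive State-Space Realizations of Robustly Positive Measure-Valued CARMA Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A subordinator-driven CARMA process with operator coefficients stays in a cone when its kernel is positive, but its companion state generally does not. We ask when the same process is the output of a finite Ornstein--Uhlenbeck system whose state stays in the cone. For bounded coefficients in an operator algebra with an order unit, we prove that this is so whenever positivity of the kernel survives all small perturbations of the coefficients within the algebra. No commutativity, compactness or spectral gap is assumed. For coprime models with a strictly positive leading moving-average coefficient we obtain a characterization: an irreducible positive realization exists if and only if the kernel remains positive under a small negative feedback. On spaces of measures, every finite set of bounded operators lies in such an algebra. Consequently, every positive measure-valued CAR($p$) model with bounded coefficients has a positive realization after an arbitrarily small change of its parameters that keeps the order $p$. The realizations are stable when the model is.
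\end{abstract}
\maketitle

\section{Introduction}

This paper relates the two notions of positivity that occur in the theory of measure-valued continuous-time autoregressive moving-average (CARMA) processes of Benth, Karbach and Khedher~\cite{BKK}. One requires the state of a linear system to remain in a cone. The other requires this only of the output. We prove a realization theorem that leads from the second to the first, for bounded coefficients that need not commute and may act on a space of measures.

\subsection{CARMA Processes and Positive Realizations}
Let $B$ be a Banach space with a cone $K$, for instance the finite signed measures with the cone of positive measures. A CARMA process driven by a $K$-valued subordinator $L$ is the output of
\[
\mathrm{d}\mathbf X_t=\cA_p\mathbf X_t\D t+\cE_p\D L_t,\qquad Y_t=\cC_q\mathbf X_t,
\]
where $\cA_p$ is the companion operator of a monic operator polynomial $\bP$ and $\cC_q$ lists the coefficients of a second polynomial $\bQ$. The construction in~\cite[Sections 2.3 and 2.4]{BKK} assumes that $\cA_p$ is quasi-monotone, so that $\mathbf X$ stays in $K^p$. For stationary solutions, \cite[Section 2.5]{BKK} uses instead the complete monotonicity of $\bQ\bP^{-1}$, that is, positivity of the kernel $G(t)=\cC_q\e^{t\cA_p}\cE_p$.

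These conditions are far apart. For $p\geq2$, the first coordinate of $\e^{t\cA_p}\mathbf x$ has the second as its derivative. If $K^p$ is invariant, the first coordinate is non-decreasing for $\mathbf x\in K^p$, and $\cA_p$ cannot be stable. A mean-reverting model of higher order therefore needs a different state. We look for a \emph{positive realization}: a system on some $B^N$ with the same kernel $G$, a quasi-monotone transition operator, and positive input and output operators.

Our setting is an algebra of bounded operators, each dominated by a multiple of one positive element $U$ of the algebra. In such an algebra we prove the following (Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}).
\begin{enumerate}[label=\roman*)]
\item Every interior point of the set of positive CARMA$(p,q)$ models has a positive realization with entries in the algebra. It is stable if the model is.
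\item Suppose that $\bP,\bQ$ are coprime and that the leading coefficient of $\bQ$ dominates a positive multiple of $U$. Along the line of models $(\bP-\tau U\bQ,\bQ)$ there is a threshold $\tau_*\in[-\infty,\infty]$. The kernel is positive exactly for $\tau\geq\tau_*$, and an irreducible positive realization exists exactly for $\tau>\tau_*$.
\end{enumerate}
The two notions of positivity thus differ in at most one point of each such line. On spaces of measures a suitable $U$ exists for any bounded coefficients. This identifies the positive CAR($p$) models as limits of realizable models of the same order (Theorem~\ref{thm:measure}).

We do not treat unbounded coefficients. Models on $\R^d$ with finite interaction range are in general covered only by the approximation result. Section~\ref{sec:examples} shows that realizability can fail at $\tau_*$, and that ii) fails without coprimality or without the algebra structure.

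\subsection{Earlier Work on Positive Realizations}
Conditions for positive CARMA kernels are given in~\cite{TC,NR} for real-valued processes and in~\cite{BK} for finite-dimensional cones. The scalar realization problem is classical. By O'Cinneide's theorem~\cite{OC}, a probability density with rational Laplace transform has a positive realization if and only if it is strictly positive on $(0,\infty)$ and the transform has a unique pole of largest real part. See~\cite{Soi} for discrete time, \cite{Mai,ADFB,Far,Per3} for other proofs and the systems-theoretic version, and~\cite{FN} for matrix transfer functions. For $B=\R$ our theorem concerns the case of a simple dominant pole.

These results rest on a dominant pole, which operator-valued kernels need not have. For convolution operators on $\R^d$ the poles move continuously with the spatial frequency, and for spatially varying coefficients there is no Fourier decomposition at all. Peralta~\cite{Per1,Per2} has also shown that natural extensions of O'Cinneide's criterion to arrival processes and to multivariate laws fail.

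We replace the pole condition by a condition on feedback. The idea of splitting off a small regenerating part of the dynamics comes from the theory of Markov chains~\cite{AN,Num}. Here the remaining dynamics are signed, and only their output is positive. We also use two standard devices: finitely generated invariant cones~\cite{OMK}, and the passage from $\cA$ to $\cI+h\cA$~\cite{Mai,ADFB}. The new step is Theorem~\ref{thm:algebraic}, which writes down finitely many generators explicitly in an arbitrary ordered algebra.

\subsection{Applications to Spatio-Temporal Modeling}
The models of~\cite{BKK} are meant for non-negative quantities, such as renewable production over a region, with CARMA dynamics at each location. A positive realization represents such a quantity by finitely many non-negative hidden layers that feed one another. Positivity can then be read off from the signs of the parameters. Section~\ref{sec:osc} treats a field with a damped local cycle of spatially varying period. It has no positive realization, but it acquires one under an arbitrarily weak feedback coupling.

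\subsection{Layout of the article}
Section~\ref{sec:setting} introduces the algebras and states the realization theorem. Section~\ref{sec:algebraic} contains the algebraic construction, and Section~\ref{sec:proof} deduces the theorem from it. Section~\ref{sec:measures} specializes to measure-valued processes and gives examples.

\section{CARMA Models over Ordered Operator Algebras}\label{sec:setting}

In this section we fix the class of coefficients and the notions of positivity, and we state the main result.

\subsection{Order-Unit Algebras}
Let $B$ be a real Banach space, not necessarily separable, and let $K\subseteq B$ be a closed, generating and normal convex cone. The positive cone of any Banach lattice qualifies. For $S,T\in\cL(B)$ write $S\preceq T$ if $(T-S)K\subseteq K$. We use $|S|\preceq T$ as an abbreviation for $-T\preceq S\preceq T$. Then
\begin{equation}\label{eq:product}
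|S|\preceq T,\quad |S'|\preceq T'\quad\Longrightarrow\quad |SS'|\preceq TT',
\end{equation}
because $2(TT'\pm SS')=(T+S)(T'\pm S')+(T-S)(T'\mp S')$. Normality and the Krein--\v{S}mulian theorem~\cite[Chapter 2]{AT} give a constant $M_K$ with
\begin{equation}\label{eq:normal}
|S|\preceq T\quad\Longrightarrow\quad\|S\|\leq M_K\|T\|.
\end{equation}

Let $U\in\cL(B)$ satisfy
\begin{equation}\label{eq:U}
\Id\preceq U\qquad\text{and}\qquad U^2\preceq\gamma U\quad\text{for some }\gamma<\infty .
\end{equation}
Put $\|T\|_U\coloneqq\inf\{s\geq0:|T|\preceq sU\}$, and let $\fA_U$ be the set of operators for which this is finite. By \eqref{eq:product} we have $\|ST\|_U\leq\gamma\|S\|_U\|T\|_U$. By \eqref{eq:normal} and the closedness of $K$, the norm $\|\cdot\|_U$ is complete.

\begin{definition}
An \emph{order-unit algebra} is a closed subalgebra $\fA$ of some $(\fA_U,\|\cdot\|_U)$ that contains $\Id$ and $U$. An element $T\in\fA$ is \emph{strictly positive}, written $T\gg0$, if $T\succeq\delta U$ for some $\delta>0$.
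\end{definition}

The strictly positive elements form an open set. If $\dim B<\infty$, then $\cL(B)$ is an order-unit algebra, with $U=\Id+x\otimes f$ for interior points $x\in K$ and $f\in K^*$. Examples on spaces of measures follow in Section~\ref{sec:measures}.

Limits and integrals in $\fA$ refer to $\|\cdot\|_U$. The norm of a matrix or polynomial over $\fA$ is the largest norm of its entries or coefficients. Inequalities between a matrix and a single operator are meant for every entry. We write $\be_i$ for the unit columns and $\cI$ for identity matrices.

\subsection{CARMA Pairs and Feedback}
A \emph{pair of order $(p,q)$} over $\fA$, where $0\leq q<p$, consists of polynomials
\[
\bP(\lambda)=\Id\lambda^p-A_1\lambda^{p-1}-\dots-A_p,\qquad
\bQ(\lambda)=C_0+C_1\lambda+\dots+C_q\lambda^q
\]
with coefficients in $\fA$. Let $\cA_p$ be the $p\times p$ matrix with $\Id$ on the superdiagonal, last row $(A_p,\dots,A_1)$ and zeros elsewhere. Let $\cE_p=\be_p$ and $\cC_q=(C_0,\dots,C_q,0,\dots,0)$. A further positive input operator, as allowed in~\cite{BKK}, can be absorbed into the noise. With $\partial=\mathrm d/\mathrm dt$, put
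\[
H(t)\coloneqq\be_1^\intercal\e^{t\cA_p}\cE_p,\qquad
G(t)\coloneqq\cC_q\e^{t\cA_p}\cE_p=\bQ(\partial)H(t).
\]
Their Laplace transforms are $\bP^{-1}$ and $\bQ\bP^{-1}$. We call $G$ the \emph{kernel} of the pair. With $m\coloneqq p-q-1$ we have
\begin{equation}\label{eq:initial}
G^{(j)}(0)=0\quad(j<m),\qquad G^{(m)}(0)=C_q .
\end{equation}

\begin{definition}
The pair $(\bP,\bQ)$ is
\begin{enumerate}[label=\roman*)]
\item \emph{positive} if $G(t)\succeq0$ for all $t\geq0$;
\item \emph{robustly positive} if all sufficiently close pairs of order $(p,q)$ over $\fA$ are positive;
\item \emph{coprime} if $\bR_1\bP+\bR_2\bQ=\Id$ for some polynomials $\bR_1,\bR_2$ over $\fA$;
\item \emph{stable} if the spectrum of $\cA_p\in\cL(B^p)$ lies in the open left half-plane.
\end{enumerate}
\end{definition}

By Bernstein's theorem, positivity means that $\bQ\bP^{-1}$ is completely monotone on a right half-line. By \eqref{eq:initial}, robust positivity forces $C_q\gg0$. A pair with $q=0$ and $C_0$ invertible in $\fA$ is coprime.

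\begin{definition}
A \emph{positive realization} of $(\bP,\bQ)$ over $\fA$ consists of $N\in\mathbb N$ and matrices $\cA\in\fA^{N\times N}$, $\cE\in\fA^{N\times1}$, $\cC\in\fA^{1\times N}$ such that
\[
G(t)=\cC\e^{t\cA}\cE,\qquad \cE\succeq0,\quad\cC\succeq0,\quad\cA+\alpha\cI\succeq0\ \text{ for some }\alpha\in\R .
\]
It is \emph{irreducible} if all entries of $\e^{t\cA}$ are strictly positive for all $t>0$.
\end{definition}

In a positive realization $\cA$ is quasi-monotone and $\e^{t\cA}$ leaves $K^N$ invariant, as required in~\cite[Section 2.3]{BKK}.

We write $*$ for convolution on $[0,\infty)$ and $\one$ for its unit. For a piecewise continuous $\kappa\colon[0,\infty)\to\fA$, the series $(\one-\kappa)^{-1}=\one+\kappa+\kappa*\kappa+\cdots$ converges locally uniformly. If $G(t)=\cC\e^{t\cA}\cE$ and $\cR$ is a row, the variation-of-constants formula gives
\begin{equation}\label{eq:feedback}
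\cC\e^{t(\cA+\cE\cR)}\cE=\big(G*(\one-\kappa)^{-1}\big)(t),\qquad\kappa(t)=\cR\e^{t\cA}\cE .
\end{equation}
In particular, if $\deg\bR<p$, the kernel of $(\bP-\bR,\bQ)$ is given by \eqref{eq:feedback} with $\kappa=\bR(\partial)H$. Also, if $(\cA,\cE,\cC)$ has the kernel of $(\bP,\bQ)$ and $u\in\fA$, then $(\cA+\cE u\cC,\cE,\cC)$ has the kernel of $(\bP-u\bQ,\bQ)$. This \emph{feedback} operation preserves coprimality. For $u\succeq0$ it also preserves positivity.

\subsection{The Realization Theorem}

\begin{theorem}\label{thm:main}
Let $(\bP,\bQ)$ be a pair of order $(p,q)$ over an order-unit algebra $\fA$, with $C_q\gg0$. Consider the following statements.
\begin{enumerate}[label=\roman*)]
\item The pair is robustly positive.
\item The pair has an irreducible positive realization over $\fA$.
\item The pair $(\bP+\varepsilon U\bQ,\bQ)$ is positive for some $\varepsilon>0$.
\end{enumerate}
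Then i) implies ii), and ii) implies iii). If the pair is coprime, all three are equivalent. If the pair is stable, then $\|\e^{t\cA}\|$ decays exponentially in every irreducible positive realization.
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\begin{corollary}\label{cor:threshold}
Let $(\bP,\bQ)$ be a coprime pair over an order-unit algebra, with $C_q\gg0$. There is $\tau_*\in[-\infty,\infty]$ such that, for $\tau\in\R$, the pair $(\bP-\tau U\bQ,\bQ)$ is positive if and only if $\tau\geq\tau_*$. It has an irreducible positive realization if and only if $\tau>\tau_*$.
\end{corollary}
\begin{proof}
The set of $\tau$ that give a positive pair is closed. By \eqref{eq:feedback}, it contains every number larger than one of its elements. Let $\tau_*$ be its infimum. Statement iii) of Theorem~\ref{thm:main} holds at $\tau$ exactly when $\tau>\tau_*$.
\end{proof}

\section{Positive Realizations by Regeneration}\label{sec:algebraic}

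This section is in discrete time and uses no topology. Let $\fR$ be any real unital algebra, ordered by a convex cone that contains $1$ and is closed under multiplication. The rule \eqref{eq:product} holds in $\fR$. The next theorem says that a signed system whose output dominates its state becomes positively realizable once the output is fed back.

\begin{theorem}\label{thm:algebraic}
Let $S\in\fR^{p\times p}$, $b\in\fR^{p\times1}$, $c\in\fR^{1\times p}$ and $u\in\fR$, and put $g_n\coloneqq cS^nb$. Suppose that for some $M\geq1$ and all $n\geq0$,
\begin{equation}\label{eq:dom}
|S|\preceq Mu,\qquad |S^n|\preceq Mg_n,\qquad|S^nb|\preceq Mg_n,\qquad|cS^n|\preceq Mg_n .
\end{equation}
Let $T\coloneqq S+buc$, $k\coloneqq1+\lceil8p^4M^6\rceil$ and $N\coloneqq(2p+1)k$. Then there are $\widehat T\in\fR^{N\times N}$, $\widehat b\in\fR^{N\times1}$ and $\widehat c\in\fR^{1\times N}$ with non-negative entries such that
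\[
cT^nb=\widehat c\,\widehat T^{\,n}\,\widehat b\qquad\text{for all }n\geq0 .
\]
If each of $u,g_0,g_1,\dots$ dominates a positive multiple of $1$, then so does each non-zero entry of $\widehat T,\widehat b,\widehat c$.
\end{theorem}

\begin{proof}
By \eqref{eq:dom}, $u\succeq0$ and $g_n\succeq0$. Put $G_n\coloneqq cT^nb$. Telescoping gives
\begin{equation}\label{eq:telescope}
T^n=S^n+\sum_{l=0}^{n-1}S^lb\,u\,cT^{n-1-l}=S^n+\sum_{l=0}^{n-1}T^{n-1-l}b\,u\,cS^l .
\end{equation}
By induction $G_n\succeq g_n$. The second form of \eqref{eq:telescope} and \eqref{eq:dom} give
\begin{equation}\label{eq:cT}
|cT^n|\preceq M\Big(g_n+\sum_{l=0}^{n-1}G_{n-1-l}\,u\,g_l\Big)=MG_n .
\end{equation}

\emph{Step 1: long stretches without feedback contribute little.} For $i,l\geq0$, \eqref{eq:product} and \eqref{eq:dom} yield
\[
g_{i+l+1}=(cS^i)\,S\,(S^lb)\preceq p^2M^3\,g_i\,u\,g_l .
\]
Hence, for $n,j\geq0$,
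\begin{equation}\label{eq:gain}
cT^nS^jb=g_{n+j}+\sum_{l=0}^{n-1}G_{n-1-l}\,u\,g_{l+j}\succeq\Big(1+\frac n{p^2M^3}\Big)g_{n+j}.
\end{equation}
Define the row $\sigma\coloneqq u\,cT^{k-1}$ and the number $\eta\coloneqq p^3M^5/(k-1)$. Splitting off the leftmost factor $S$, we get $|S^k|\preceq pM^2ug_{k-1}$ and $|S^{k+j}b|\preceq pM^2ug_{k-1+j}$. Together with \eqref{eq:gain} for $n=k-1$, this gives
\begin{equation}\label{eq:small}
|S^k|\preceq\eta\,\sigma b,\qquad|S^{k+j}b|\preceq\eta\,\sigma S^jb\quad(j\geq0).
\end{equation}

\emph{Step 2: the generators.} Let $D\coloneqq4pM$, so that $D\eta\leq\frac12$. Consider the $2p+1$ rows
\[
c\qquad\text{and}\qquad\rho^{i,\pm}\coloneqq\sigma\pm D\,\be_i^\intercal S^k,\quad i=1,\dots,p .
\]
Each row $\rho=(\rho_1,\dots,\rho_p)$ in this list satisfies
\begin{equation}\label{eq:rho}
\rho S^jb\succeq0\quad(j\geq0),\qquad|\rho|\preceq3M\rho b .
\end{equation}
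For $\rho=c$ this is contained in \eqref{eq:dom}. For the other rows, \eqref{eq:small} and \eqref{eq:gain} give
\begin{equation}\label{eq:rholower}
\rho S^jb\succeq\tfrac12\sigma S^jb\succeq\tfrac12ug_{k-1+j},
\end{equation}
and \eqref{eq:cT}, \eqref{eq:small} give $|\rho|\preceq(M+\frac12)\sigma b\preceq3M\rho b$.

\emph{Step 3: a positive recursion.} For $\rho$ in the list, put
\[
w^\rho_{i,\pm}\coloneqq\frac{\rho b}{2p}\pm\frac{\rho_i}{2D}.
\]
By \eqref{eq:rho}, $w^\rho_{i,\pm}\succeq\rho b/(8p)$. By construction, $\sum_{i,\pm}w^\rho_{i,\pm}\rho^{i,\pm}=(\rho b)\sigma+\rho S^k$. The first form of \eqref{eq:telescope}, with its term $l=0$ separated, therefore reads
\[
\rho T^k=\sum_{i,\pm}w^\rho_{i,\pm}\,\rho^{i,\pm}+\sum_{l=1}^{k-1}(\rho S^lb)\,u\,cT^{k-1-l}.
\]
Multiply on the right by $T^nb$. The sequences $y^\rho_n\coloneqq\rho T^nb$ then satisfy
\begin{equation}\label{eq:recursion}
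y^\rho_{n+k}=\sum_{i,\pm}w^\rho_{i,\pm}\,y_n^{\rho^{i,\pm}}+\sum_{l=1}^{k-1}(\rho S^lb)\,u\,y^c_{n+k-1-l},\qquad n\geq0,
\end{equation}
and all coefficients are non-negative. By \eqref{eq:telescope} and \eqref{eq:rho} we also have $y^\rho_n\succeq\rho S^nb\succeq0$.

Let $z_n\in\fR^{N\times 1}$ have the entries $y^\rho_{n+j}$, with $\rho$ in the list and $0\leq j<k$. Then $z_{n+1}=\widehat Tz_n$, where the entries of $\widehat T$ are $0$, $1$ and the coefficients in \eqref{eq:recursion}. Take $\widehat b=z_0$, and let $\widehat c$ select the entry $y^c_n=G_n$. The last assertion follows from \eqref{eq:rholower}, the identity $cS^jb=g_j$, and the lower bounds on $w^\rho_{i,\pm}$ and $y_n^\rho$.
\end{proof}

\begin{remark}
The number $N$ is polynomial in $p$ and $M$ and does not depend on $\fR$. Classical constructions obtain finiteness by approximating a compact convex set by a polytope. Here it comes from the fact that the signed remainder $\rho S^k$ is always a combination of the same $p$ rows.
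\end{remark}

\section{Positive Realizations in Continuous Time}\label{sec:proof}

We now prove Theorem~\ref{thm:main}. Throughout, $\fA$ is an order-unit algebra and $C_q\gg0$. The letters $M$ and $\delta$ denote positive constants that may change from line to line and do not depend on $t$. Recall that $m=p-q-1$, and put $\omega(t)\coloneqq\min(t,1)^m$.

\subsection{A Harnack Inequality}
The first lemma shows that the output dominates the whole signed state.

\begin{lemma}\label{lem:harnack}
Let $(\bP+\varepsilon U\bQ,\bQ)$ be positive for some $\varepsilon>0$. Assume also that $(\bP,\bQ)$ is coprime, or that both pairs $(\bP,\bQ\pm\varepsilon'\Id)$ are positive for some $\varepsilon'>0$. Then there are $a,M>0$ such that $\Gamma\coloneqq(\partial+a)^mG$ satisfies, for all $t\geq0$,
\begin{gather}
|x\e^{t\cA_p}y|\preceq M\|x\|_U\|y\|_U\,\Gamma(t),\label{eq:H1}\\
\omega(t)\Gamma(t)\preceq MG(t),\qquad|\bR(\partial)H(t)|\preceq M\|\bR\|_U\,\omega(t)\Gamma(t).\label{eq:H2}
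\end{gather}
Here $x$ is any row, $y$ any column, and $\bR$ any polynomial of degree at most $q$ over $\fA$.
\end{lemma}

\begin{proof}
Let $u=\varepsilon U$, and let $g\succeq0$ be the kernel of $(\bP+u\bQ,\bQ)$. By \eqref{eq:initial} there is $h\in(0,\frac12]$ with $g^{(m)}\succeq\delta U$ and $G^{(m)}\succeq\delta U$ on $[0,2h]$. By \eqref{eq:feedback}, $G=g*(\one-ug)^{-1}\succeq0$, and so
\[
G=g+g*ug+g*(uGu)*g .
\]
Since $g(s)\succeq\delta s^m\Id$ on $[0,2h]$, the last term gives
\begin{equation}\label{eq:lower}
G(t)\succeq\delta\int_h^{2h}UG(t-s)U\D s,\qquad t\geq2h .
\end{equation}

Next, there are a smooth function $F$ with $|F|\preceq G$ on $[0,\infty)$ and a polynomial $\bR_0$ with $H=\bR_0(\partial)F$. Under the second assumption, take $F=\varepsilon'H$. In the coprime case take $F=G$ and $\bR_0=\bR_2$. Indeed, $\bP^{-1}=\bR_1+\bR_2\bQ\bP^{-1}$, and comparing negative powers of $\lambda$ at infinity shows that $H$ and $\bR_2(\partial)G$ have the same Taylor series.

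The matrix $W=(\cE_p,\cA_p\cE_p,\dots,\cA_p^{p-1}\cE_p)$ has $\Id$ on the antidiagonal and zeros above it, so it is invertible over $\fA$. The entries of $\e^{t\cA_p}W$ are derivatives of $H$. Hence $\e^{t\cA_p}$ is a finite sum $\sum_\nu Y_\nu F^{(n_\nu)}(t)Z_\nu$ with constant columns $Y_\nu$ and rows $Z_\nu$.

Let $\chi\in C_c^\infty((h,2h))$ have integral one. In the identity $\e^{t\cA_p}=\int\chi(s)\e^{s\cA_p}\e^{(t-s)\cA_p}\D s$, insert this sum for the last factor and integrate by parts. This gives
\[
x\e^{t\cA_p}y=\sum_\nu\int_h^{2h}\partial_s^{n_\nu}\big(\chi(s)\,x\e^{s\cA_p}Y_\nu\big)\,F(t-s)\,Z_\nu y\D s .
\]
By \eqref{eq:product} and \eqref{eq:lower},
\begin{equation}\label{eq:late}
|x\e^{t\cA_p}y|\preceq M\|x\|_U\|y\|_U\,G(t),\qquad t\geq2h .
\end{equation}
In particular $|G^{(j)}|\preceq MG$ on $[2h,\infty)$ for $j\leq m$. Fix $a$ so large that $\Gamma\succeq G$ there. On that half-line we also have $\Gamma\preceq MG$ and $\omega\geq(2h)^m$, so \eqref{eq:H1} and \eqref{eq:H2} follow from \eqref{eq:late}.

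On $[0,2h]$, all $G^{(j)}$ with $j\leq m$ are non-negative, by integration of $G^{(m)}$. Hence $\delta U\preceq\Gamma\preceq MU$ there. Moreover $G(t)\succeq\delta t^mU$, and $\|H^{(j)}(t)\|_U\leq Mt^m$ for $j\leq q$. This proves \eqref{eq:H1} and \eqref{eq:H2} on $[0,2h]$.
\end{proof}

\subsection{From Feedback to Robustness}
The next result passes from one direction of perturbation to all of them. It also reduces the problem to the case $q=p-1$.

\begin{proposition}\label{prop:robust}
Suppose that statement i) of Theorem~\ref{thm:main} holds, or that iii) holds and the pair is coprime. Then $(\bP,\bQ)$ is robustly positive. Moreover, for some $a>0$ and $\widetilde\bQ\coloneqq(\lambda+a)^m\bQ$, the pair $(\bP,\widetilde\bQ)$ of order $(p,p-1)$ is robustly positive.
\end{proposition}

\begin{proof}
In both cases Lemma~\ref{lem:harnack} applies to $(\bP_0,\bQ)$, where $\bP_0=\bP+u\bQ$ and $u=\tau U$ with $\tau>0$ small. Let $H_0$, $G_0$, $a$ and $\Gamma$ belong to this pair, and let $\cA_0$ be its companion matrix. We have $\Gamma(t)=x\e^{t\cA_0}\cE_p$ for a fixed row $x$. Applying \eqref{eq:H1} with $y=\e^{-s\cA_0}\cE_pU$ gives
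\begin{equation}\label{eq:slow}
\Gamma(t-s)U\preceq M\Gamma(t),\qquad0\leq s\leq\min(t,1).
\end{equation}
Since $\Gamma(0)=C_q\gg0$, it follows that $\delta U\preceq\Gamma\preceq MU$ on $[0,1]$.

Let $\eta>0$ be small, and let $\bR$ have degree less than $p$ and $\|\bR\|_U\leq\eta$. Let $\bQ'$ be either of degree at most $q$ and within $\eta$ of $\bQ$, or of degree less than $p$ and within $\eta$ of $\widetilde\bQ$. We must show that $(\bP-\bR,\bQ')$ is positive. By \eqref{eq:feedback} its kernel is
\[
f*(\one-\kappa)^{-1},\qquad f\coloneqq\bQ'(\partial)H_0,\quad\kappa\coloneqq uG_0+\bR(\partial)H_0 .
\]
For a scalar function $\psi\geq0$, write $v\asymp\psi\Gamma$ if $\delta\psi\Gamma\preceq v\preceq M\psi\Gamma$ with constants independent of $t$, $\eta$, $\bR$ and $\bQ'$. For small $\eta$, Lemma~\ref{lem:harnack} gives $f\asymp\omega\Gamma$ in the first case and $f\asymp\Gamma$ in the second. It also gives
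\[
uG_0\asymp\omega\Gamma,\qquad|\bR(\partial)H_0|\preceq M_1\eta\,\Gamma
\]
for some constant $M_1$. Thus $\kappa$ can fail to be positive only near $t=0$. To correct this, choose $M_2$ with $M_2U\succeq2M_1\Gamma$ on $[0,1]$, and put
\[
\theta(t)\coloneqq M_2\eta\,U\,1_{[0,1]}(t),\qquad\kappa_+\coloneqq\kappa+\theta .
\]
For small $\eta$ we then have $\kappa_+\asymp(\omega+\eta)\Gamma$.

Both $v=f$ and $v=\kappa_+$ therefore satisfy $v\asymp\psi\Gamma$ with $\psi$ non-decreasing. By \eqref{eq:slow}, $v*\theta\preceq M\eta\,\psi\Gamma\preceq v$ once $\eta$ is small. Hence
\[
v^\flat\coloneqq v*(\one+\theta)^{-1}=(v-v*\theta)*(\one-\theta*\theta)^{-1}\succeq0 .
\]
Finally, $\one-\kappa=(\one-\kappa_+^\flat)*(\one+\theta)$, so that
\[
f*(\one-\kappa)^{-1}=f^\flat*(\one-\kappa_+^\flat)^{-1}\succeq0 .\qedhere
\]
\end{proof}

\subsection{Discretization}

\begin{proposition}\label{prop:discrete}
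A robustly positive pair of order $(p,p-1)$ has a positive realization over $\fA$. It can be chosen so that, for large $\alpha$, each non-zero entry of $\cA+\alpha\cI$, $\cE$ and $\cC$ dominates a positive multiple of $\Id$.
\end{proposition}

\begin{proof}
Write $b=\cE_p$ and $c=\cC_{p-1}$. We first show that there is $\varepsilon>0$ with
\begin{equation}\label{eq:triple}
c'\e^{t\cA'}b'\succeq0\qquad(t\geq0)
\end{equation}
for all triples $(\cA',b',c')$ at distance at most $\varepsilon$ from $(\cA_p,b,c)$, whether or not they are in companion form.

For a nearby triple, the matrix $(b',\cA'b',\dots,(\cA')^{p-1}b')$ is invertible. Let $\ell$ be the last row of its inverse, and let $\Theta$ have the rows $\ell,\ell\cA',\dots,\ell(\cA')^{p-1}$. The matrix $\Theta$ depends continuously on the triple and equals $\cI$ at $(\cA_p,b,c)$. By construction, $\Theta b'=\be_p$ and $\Theta\cA'\Theta^{-1}$ is a companion matrix. So $c'\e^{t\cA'}b'$ is the kernel of a nearby pair of order $(p,p-1)$, which proves \eqref{eq:triple}.

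Choose $\tau>0$ such that $\cA_0\coloneqq\cA_p-\tau\,bUc$ is within $\varepsilon/2$ of $\cA_p$. Then choose $h>0$ so small that, for $S\coloneqq\cI+h\cA_0$, the power series $h^{-1}\log S$ converges and is within $\varepsilon/2$ of $\cA_0$. Taking $\cA'=h^{-1}\log S$ and $t=nh$ in \eqref{eq:triple}, we obtain
\[
c'S^nb'\succeq0\qquad\text{for }n\geq0,\quad\|b'-b\|_U\leq\varepsilon,\quad\|c'-c\|_U\leq\varepsilon .
\]
Put $g_n=cS^nb$, and use $c'=c+s\varepsilon\be_i^\intercal$ and $b'=b+s'\varepsilon\be_j$ with $s,s'\in\{0,\pm1\}$. If one of $s,s'$ is zero, we get $|S^nb|\preceq\varepsilon^{-1}g_n$ and $|cS^n|\preceq\varepsilon^{-1}g_n$. Adding the inequalities for $(s,s')$ and $(-s,-s')$ gives $|S^n|\preceq\varepsilon^{-2}g_n$. The choice $b'=b$, $c'=c-\delta_nU\be_p^\intercal S^{-n}$ with small $\delta_n>0$ gives $g_n\succeq\delta_nU$.

Let $u=h\tau U$. Then $|S|\preceq Mu$ for some $M$, and $S+buc=\cI+h\cA_p$. Theorem~\ref{thm:algebraic} yields $c(\cI+h\cA_p)^nb=\widehat c\,\widehat T^{\,n}\widehat b$ for all $n$. Therefore
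\[
c\,\e^{t\cA_p}b=\e^{-t/h}\sum_{n\geq0}\frac{(t/h)^n}{n!}\,c(\cI+h\cA_p)^nb=\widehat c\,\e^{t(\widehat T-\cI)/h}\,\widehat b ,
\]
and this is a realization of the required form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For coprime pairs, iii) implies i) by Proposition~\ref{prop:robust}.

\emph{i) implies ii).} Take $a$ and $\widetilde\bQ$ from Proposition~\ref{prop:robust}, and put $\bP_1=\bP+\tau U\bQ$. For small $\tau>0$ the pair $(\bP_1,\widetilde\bQ)$ is robustly positive, so Proposition~\ref{prop:discrete} provides a positive realization. Pass its output through $m$ further states in series, each with transfer function $(\lambda+a)^{-1}\Id$. This gives a positive realization $(\cA_1,\cE,\cC)$ of $(\bP_1,\bQ)$. For large $\alpha$, each non-zero entry of $\cA_1+\alpha\cI$, $\cE$ and $\cC$ still dominates a positive multiple of $\Id$.

Draw an edge $j\to i$ whenever $(\cA_1+\alpha\cI)_{ij}\neq0$. Call $j$ an entrance if $\cE_j\neq0$, and an exit if $\cC_j\neq0$. Delete all indices that lie on no path from an entrance to an exit. This does not change the kernel. Now $\cA\coloneqq\cA_1+\tau\cE U\cC$ gives a positive realization of $(\bP,\bQ)$, with a strictly positive entry from every exit to every entrance. Any two indices are joined by a path through such an entry. The series $\e^{t\cA}=\e^{-\alpha t}\sum_nt^n(\cA+\alpha\cI)^n/n!$ then shows that the realization is irreducible.

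\emph{ii) implies iii).} Let $(\cA,\cE,\cC)$ be an irreducible positive realization, and put $\cA_\varepsilon=\cA-\varepsilon\cE U\cC$. The kernel of $(\bP+\varepsilon U\bQ,\bQ)$ is $\cC\e^{t\cA_\varepsilon}\cE$. By \eqref{eq:initial} and $C_q\gg0$, it is positive on an interval $[0,h]$, with $h>0$ independent of $\varepsilon\in[0,1]$. By compactness, for small $\varepsilon$ all entries of $\e^{t\cA_\varepsilon}$ are strictly positive on $[h,2h]$. By the semigroup property they are non-negative for all $t\geq h$. This gives iii).

\emph{Stability.} Let $(\cA,\cE,\cC)$ be an irreducible positive realization, and choose $t_0>0$ with $G(t_0)\gg0$. Since $\cE\preceq MU$, we have $\sum_j(\cC\e^{t_0\cA})_jU\gg0$. Since $\e^{t_0\cA}\succeq\delta U$, every entry of $\cC\e^{2t_0\cA}$ is strictly positive. The same argument applies to $\e^{2t_0\cA}\cE$. Hence
\[
0\preceq\e^{t\cA}\preceq MG(t+4t_0),\qquad t\geq0 .
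\]
For a stable pair $\|G(t)\|$ decays exponentially, because $\cA_p$ is bounded. By \eqref{eq:normal}, so does $\|\e^{t\cA}\|$. \qed

\section{Measure-Valued CARMA Processes}\label{sec:measures}

Let $E$ be a Polish space. In this section $B$ is the space $M(E)$ of finite signed measures with the total variation norm, or its subspace $L^1(E)$ for a $\sigma$-finite reference measure. The cone $K$ consists of the positive measures in $B$.

\subsection{Order-Unit Algebras on Spaces of Measures}\label{sec:algebras}
Consider operators on $M(E)$ with a local and a non-local part,
\begin{equation}\label{eq:operators}
(T\nu)(\mathrm dx)=\phi(x)\,\nu(\mathrm dx)+\Big(\int_E\psi(x,y)\,\nu(\mathrm dy)\Big)\mu(\mathrm dx),
\end{equation}
where $\phi$ and $\psi$ are bounded and measurable.
\begin{enumerate}[label=\roman*)]
\item Let $\mu$ be a finite positive measure, as for a bounded geographic region. Then $U\nu=\nu+\nu(E)\mu$ satisfies \eqref{eq:U}, and $\fA_U$ contains all operators \eqref{eq:operators}.
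\item Let $E=\R^d$, let $\mu$ be Lebesgue measure, and let $w(x)=(1+|x|)^{-s}$ with $s>d$. Write $\star$ for spatial convolution. Since $w\star w\leq Mw$, the operator $U\nu=\nu+w\star\nu$ satisfies \eqref{eq:U}. Here $\fA_U$ contains all operators \eqref{eq:operators} with $|\psi(x,y)|\leq Mw(x-y)$. Translation invariance is not required.
\end{enumerate}
In fact, $U$ can be adapted to any given coefficients.

\begin{lemma}\label{lem:exists}
Every finite subset of $\cL(B)$ lies in an order-unit algebra. If $E=\R^d$ and the subset consists of convolutions with finite signed measures, the algebra can be chosen to consist of such convolutions.
\end{lemma}
\begin{proof}
The space $B$ is an AL-space, so every bounded operator on it is a difference of two positive operators~\cite[Theorem 4.75]{AB}. Hence there is $T\succeq0$ with $\|T\|\leq1$ such that $|S|\preceq MT$ for each $S$ in the subset. Put
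\[
U\coloneqq\sum_{n\geq0}\frac{T^n}{(n+1)^2}.
\]
Then $U\succeq\Id$ and $U\succeq T/4$. The inequality $\sum_{j=0}^n(j+1)^{-2}(n-j+1)^{-2}\leq14(n+1)^{-2}$ gives $U^2\preceq14U$. So $\fA_U$ contains the subset. In the convolution case, build $T$ from the total variation measures and intersect $\fA_U$ with the norm-closed algebra of convolutions.
\end{proof}

\subsection{Arbitrary Bounded Coefficients}

\begin{theorem}\label{thm:measure}
Let $(\bP,\bQ)$ have arbitrary coefficients in $\cL(B)$. Assume that it is coprime over $\cL(B)$ and that $C_q\succeq\delta\Id$ for some $\delta>0$. Both assumptions hold for every CAR($p$) model, where $\bQ=\Id$. Then there is a positive $U\in\cL(B)$ such that, with
\[
\bQ_\tau\coloneqq(\Id+\tau U)\bQ,\qquad\bP_\tau\coloneqq\bP-\tau U\bQ_\tau,
\]
the following are equivalent.
\begin{enumerate}[label=\roman*)]
\item The pair $(\bP,\bQ)$ is positive.
\item For all sufficiently small $\tau>0$, the pair $(\bP_\tau,\bQ_\tau)$ has a positive realization with bounded entries.
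\end{enumerate}
If $(\bP,\bQ)$ is positive and stable, these realizations can be chosen exponentially stable. If $E=\R^d$ and the coefficients of $\bP$, $\bQ$ and the coprimality identity are convolutions with finite signed measures, the entries can be chosen of the same kind.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:exists} to the coefficients of $\bP,\bQ,\bR_1,\bR_2$, obtaining $\fA$ and $U$. For small $\tau>0$ the operator $\Id+\tau U$ is invertible in $\fA$, so $(\bP,\bQ_\tau)$ is coprime over $\fA$. The leading coefficient of $\bQ_\tau$ dominates $\tau\delta U$. If i) holds, then $(\bP,\bQ_\tau)$ is positive, so its threshold in Corollary~\ref{cor:threshold} is at most $0$. This gives ii), with irreducible realizations over $\fA$. Stability is an open condition on a bounded operator, so the last assertion of Theorem~\ref{thm:main} applies for small $\tau$. Conversely, ii) implies i) on letting $\tau\downarrow0$.
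\end{proof}

For $\bQ=\Id$ we have $\bQ_\tau\bP_\tau^{-1}=(\bQ_\tau\bP_\tau\bQ_\tau^{-1})^{-1}\bQ_\tau$. The approximating models are thus again CAR($p$) models in the sense of~\cite{BKK}, with the positive input operator $\Id+\tau U$.

The next statement translates realizations into processes.

\begin{proposition}
Let $(L_t)_{t\in\R}$ be a L\'evy process in a separable closed subspace of $B$, with increments in $K$ and $\mathbb E[\log^+\|L_1\|]<\infty$. Let $(\cA,\cE,\cC)$ be an exponentially stable positive realization of a pair with kernel $G$. Then
\[
\mathbf Z_t\coloneqq\int_{-\infty}^t\e^{(t-s)\cA}\cE\D L_s
\]
is a stationary $K^N$-valued Ornstein--Uhlenbeck process. The stationary CARMA process $Y_t=\int_{-\infty}^tG(t-s)\D L_s$ equals $\cC\mathbf Z_t$.
\end{proposition}
\begin{proof}
The norm is additive on $K$. Hence the variation of $L$ is given by its total mass $\Lambda$, which is a real subordinator. By the logarithmic moment condition, $\int_{-\infty}^t\e^{-\beta(t-s)}\D\Lambda_s<\infty$ almost surely for $\beta>0$~\cite[Theorem 17.5]{Sato}. The integrals therefore exist pathwise, and $\mathbf Z$ solves $\mathrm d\mathbf Z_t=\cA\mathbf Z_t\D t+\cE\D L_t$. It is stationary because $L$ has stationary increments, and it lies in $K^N$ because $\e^{t\cA}\cE\succeq0$. Finally, $G(t)=\cC\e^{t\cA}\cE$.
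\end{proof}

\subsection{Examples}\label{sec:examples}
The first example illustrates Corollary~\ref{cor:threshold}. The other two show that two of its assumptions cannot be omitted.

\subsubsection{A field of damped oscillations}\label{sec:osc}
Let $B=M(E)$, with one of the algebras $\fA_U$ of Section~\ref{sec:algebras}. Let $a$ and $b$ be measurable functions, bounded above and below by positive constants, acting by multiplication. Put
\[
\bP(\lambda)=(\lambda+a)^3+b^2(\lambda+a),\qquad\bQ=\Id+\varepsilon U,
\]
with $\varepsilon>0$ so small that $\bQ$ is invertible in $\fA_U$. The kernel $G(t)=\bQ\,\e^{-at}(1-\cos bt)/b^2$ is positive. A positive realization would give $G(t)\succeq\frac12t^2\e^{-\alpha t}\bQ$, since $\e^{\alpha t}G(t)$ would have non-negative Taylor coefficients. This is impossible, because $G(2\pi/b(x))\delta_x=0$. Hence $\tau_*=0$. The model $(\bP-\tau U\bQ,\bQ)$ is not positive for $\tau<0$. It is positive without a positive realization for $\tau=0$, and it has an irreducible positive realization for every $\tau>0$.

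\subsubsection{Coprimality cannot be omitted}
Let $E$ have two points, let $J=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, and let $\fA$ be spanned by $\Id$ and $J$, with $U=\Id+J$. The kernel
\[
G(t)=\e^{-2t}\Id+\e^{-t}(2+\cos t)J
\]
belongs to a pair of order $(4,3)$ with $C_3=\Id+3J\gg0$. Write its Laplace transform as $f\Id+\varphi J$, where $f=(\lambda+2)^{-1}$. The pair $(\bP+\varepsilon U\bQ,\bQ)$ has transfer function
\[
\frac f{1+\varepsilon f}\,\Id+\frac{\varphi-\varepsilon f^2}{(1+\varepsilon f)^2}\,J .
\]
Since $(1+\varepsilon f)^{-1}=1-\varepsilon(\lambda+2+\varepsilon)^{-1}$, its kernel is $\e^{-(2+\varepsilon)t}\Id+\e^{-t}(2+\cos t+O(\varepsilon))J$, uniformly in $t$. So statement iii) of Theorem~\ref{thm:main} holds. A positive realization of $G$ would give one of the scalar kernel $\e^{-t}(2+\cos t)$. Its transform has three poles of largest real part, which O'Cinneide's theorem excludes.

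\subsubsection{The condition $U^2\preceq\gamma U$ cannot be omitted}
Let $B$ be the $\ell^1$-sum of the spaces $\R^{n+1}$, $n\geq3$, so that $B=M(E)$ with $E$ countable. On $\R^{n+1}$, let $V$ act as one half of the nilpotent shift. Let $J$ act there as $\beta_nV^n$, where $\beta_n=2^{1-n}/(n+1)!$. Then $VJ=JV=J^2=0$. Put
\[
U=\bQ=\Id+V+J,\qquad\bP(\lambda)=\lambda^2\Id-\lambda V+12J .
\]
All coefficients are dominated by multiples of $U\succeq\Id$, and $\bQ$ is invertible in $\cL(B)$. The kernel is
\[
G(t)=(\Id+V)\sum_{j\geq0}\frac{t^{j+1}}{(j+1)!}V^j+(t-2t^3)J .
\]
It is positive, since $t\geq2t^3$ for $t\leq\frac12$, and $t^{n+1}/(n+1)!\geq2\beta_nt^3$ for $t\geq\frac12$.

Nevertheless, for all small $\tau>0$ the pair $(\bP-\tau U\bQ,\bQ)$ has no positive realization with bounded entries. Suppose it had one, and let $G_\tau$ be its kernel. For some $\alpha$, all Taylor coefficients of $\e^{\alpha t}G_\tau(t)$ would be non-negative. The $j$th has the form $\pi_j(V)+\gamma_jJ$, where the polynomial $\pi_j$ and the number $\gamma_j$ are computed using only $VJ=JV=J^2=0$. A summand $\R^{n+1}$ with $n>\deg\pi_j$ shows that $\gamma_j\geq0$. But $\e^{-\alpha t}\sum_j\gamma_jt^j$ is the coefficient of $J$ in the kernel of the same model with $V$ replaced by $0$ and $J$ kept. At $t=1$ that coefficient tends to $-1$ as $\tau\to0$, a contradiction.

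\end{document}
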